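# Distributional Learning of Languages of Low Constituent Rank with a Minimally Adequate Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark (2010) showed that a language with a congruential context-free grammar can be learned from membership and equivalence queries in time polynomial in the number of non-terminals. Yoshinaka and Clark extended this to multiple context-free grammars. We replace the number of non-terminals in both results by the dimension of the vector space spanned by the distributions of the constituents. This dimension can be exponentially smaller than the size of every grammar for the language. The learner sees only strings, and its hypotheses are grammars written in a compressed form. As an application, unambiguous operator precedence grammars are learnable in polynomial time when the precedence relations are unknown.

## 1 Introduction

Query learning of regular languages developed in two steps. Angluin [1] showed that a Minimally Adequate Teacher (MAT) allows learning in time polynomial in the number of distinct residuals. Work on multiplicity automata [5] then replaced the number of residuals by the dimension of their span, which may be exponentially smaller.

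For context-free languages, Clark [6] took the first step. A grammar is *congruential* if all strings derived from a non-terminal have the same distribution. Given a target with a congruential grammar of $n$ non-terminals, and counterexamples of length at most $\ell$, his algorithm runs in polynomial time and makes $O(n^2\ell^4)$ equivalence queries. Yoshinaka and Clark [21] extended the method from strings to tuples of strings. Both results pay for every congruence class that a constituent can occupy. The number of such classes can be exponential even for the language of a small deterministic automaton.

Here we take the second step. The *constituent rank* $\rho$ of a language is the least dimension spanned by the distributions of the constituents, over all ways of bracketing its sentences. We prove the following.

- Languages of finite rank are MAT learnable in time polynomial in $\rho$, $\ell$ and the alphabet size $|\Sigma|$. In the context-free case the learner makes $O(|\Sigma|+\rho^2\ell^2)$ equivalence queries (Theorem 1).
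- Always $\rho\le n$. There are languages of rank at most $m^3$ whose grammars, congruential or not, all have size $2^{\Omega(m)}$ (Lemmas 1 and 3). On these the algorithms of [6,21] need exponential time.
- With a simple recoding of the input, the same learner covers a class strictly larger than Clark's. It learns every unambiguous operator precedence grammar in polynomial time (Corollary 1).

By the second point, a learner this fast cannot list the productions of its hypotheses. Ours describes them by linear maps. As in [6], the hypotheses need not belong to the target class. If explicit grammars are required, a variant still lowers Clark's query bound from $\ell^4$ to $\ell^2$ (Corollary 2).

The span of all distributions is Reutenauer's syntactic algebra [17]. Linear algebra is also used in the learners of [8,10,16], but these, like Sakakibara's [18], query trees. Bailly et al. [3] approach unbracketed strings statistically, by low-rank matrix completion. The difficulty in our setting is that the matrix of substrings against contexts has infinite rank for every non-regular language, and nobody tells the learner which rows belong to constituents. We handle this with a bilinear product that is defined only on a subspace. We take from [6] the ideas of adding all substrings of a positive counterexample and of tracing an error down a derivation.

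Other MAT results, such as [11,20], impose different restrictions on the grammar. The much larger classes of [13] are identified in the limit, without a polynomial bound on the total work. Under cryptographic assumptions, general context-free grammars are not polynomially MAT learnable [2].

## 2 Notation

The alphabet $\Sigma$ is finite and known, and $\lambda$ is the empty string. One query settles whether $\lambda$ is in the target $L$, so we assume $L\subseteq\Sigma^+$. The query $\mathrm{Mem}(w)$ returns 1 if $w\in L$ and 0 otherwise. An equivalence query either confirms a hypothesis or returns an arbitrary string on which it is wrong. All linear algebra is over the two-element field $\mathbb F$.

We fix a constant $p\ge1$. The context-free case is $p=1$, and the reader may keep that case in mind throughout.

A *piece* of *fan-out* $k\le p$ is a tuple $u=(u_1,\dots,u_k)$ of non-empty strings. A *context* of fan-out $k$ is a tuple of strings $c=(c_0,\dots,c_k)$ with $c_1,\dots,c_{k-1}$ non-empty. We write $c\odot u=c_0u_1c_1\cdots u_kc_k$. The length of a tuple is the total length of its components.

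The *row* $[u]$ is the function on contexts with $[u](c)=\mathrm{Mem}(c\odot u)$ if the fan-outs agree, and $[u](c)=0$ otherwise. Two strings are congruent exactly when their rows are equal. We extend $[\cdot]$ linearly to formal sums of pieces.

A *region* of a string $w$ is a non-empty set $X$ of positions consisting of at most $p$ maximal intervals. The substrings on these intervals form a piece $w[X]$. There are at most $(|w|+1)^{2p}$ regions.

Suppose a region $X$ is the disjoint union of regions $Y$ and $Z$, with $\min X\in Y$. Then $w[X]=g(w[Y],w[Z])$, where the *pattern* $g$ records the order of the intervals of $Y$ and $Z$ and which of them are adjacent. We call $(g,w[Y],w[Z])$ a *split* of $w$. The number of patterns is a constant $\kappa_p$. For $p=1$ the only pattern is concatenation.

A pattern applies to any pieces of the right fan-outs. Fixing one argument gives contexts $c\circ g(\square,v)$ and $c\circ g(u,\square)$, defined by
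$$(c\circ g(\square,v))\odot u\;=\;c\odot g(u,v)\;=\;(c\circ g(u,\square))\odot v .$$

A *bracketing* of $w$ is a binary tree of regions. The root contains all positions, the leaves are singletons, and each inner node is the disjoint union of its children.

A *grammar* has non-terminals with fixed fan-outs, productions $A\to a$ and $A\to g(B,C)$, and a set of initial non-terminals of fan-out 1. A derivation of $w$ is a bracketing labelled according to the productions. For $p=1$ these are context-free grammars in Chomsky normal form. In general they are binary multiple context-free grammars [19].

## 3 Constituent Rank

A set $T$ of pieces *covers* $w$ if $w$ has a bracketing in which $w[X]\in T$ for every node $X$.

**Definition 1.** The *constituent rank* $\rho_p(L)$ is the minimum of $\dim\operatorname{span}\{[u]:u\in T\}$ over all sets $T$ that cover every string of $L$. We define $\rho_p(L,\ell)$ in the same way, covering only the strings of $L$ of length at most $\ell$.

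Thus $\rho_p(L,\ell)$ is always finite, and it is at most $\rho_p(L)$.

### 3.1 Congruential Grammars

**Lemma 1.** *If $L$ has a congruential grammar in Chomsky normal form with $n$ non-terminals, then $\rho_1(L)\le n$. Conversely, if $\rho_1(L)=\rho$ is finite, then $L$ has such a grammar with at most $2^\rho$ non-terminals.*

*Proof.* The non-empty yields of the non-terminals cover $L$ and have at most $n$ distinct rows.

Conversely, let $T$ attain the rank. Take the rows of $T$ as non-terminals, with productions $[a]\to a$ for letters $a\in T$ and $[uv]\to[u][v]$ for $u,v,uv\in T$. A row is initial if its value at $(\lambda,\lambda)$ is 1. Congruence is preserved by concatenation, so $[u]$ derives only strings with row $[u]$. Since $T$ covers $L$, the grammar generates exactly $L$, and it is congruential. ∎

The grammars of [21] also have small rank. They have fan-out at most $q$ and at most $b$ non-terminals on a right-hand side, for constants $q$ and $b$, and the tuples derived from one non-terminal have equal distributions. Assemble each rule application one child at a time, and then one terminal at a time, extending an existing interval whenever possible. This gives a bracketing with $p=q(b+1)$. Replacing a child by a congruent tuple preserves the row of each intermediate piece. So that row depends only on the rule, the stage reached, and the arrangement of the components in the sentence, for which there are boundedly many choices. Hence $\rho_p(L)=O(|G|)$, where $|G|$ is the total length of the productions.

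### 3.2 Exponential Gaps

**Lemma 2.** *If $M$ is accepted by a deterministic or unambiguous automaton with $m$ states, then $\rho_1(L\cap M)\le m^2\rho_1(L)$.*

*Proof.* The row of $u$ with respect to $M$ is a linear function of the $m\times m$ transition matrix of $u$. Its row with respect to $L\cap M$ is the pointwise product of its rows for $L$ and $M$. Products of vectors from two spaces span a space of dimension at most the product of their dimensions. Finally, a set that covers $L$ covers $L\cap M$. ∎

For example, let two letters act as generators of the symmetric group on $m$ points, and let $M$ consist of the non-empty strings that fix the first point. Taking $L=\Sigma^+$ gives $\rho_1(M)\le m^2$. Strings that induce different permutations are not congruent, so a congruential grammar needs $(m-1)!$ initial symbols.

The next gap holds against all grammars. The proof combines the usual rectangle method (see [7]) with the fact that the balanced cuts of a random graph have high rank (see [14]).

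**Lemma 3.** *For each $m\ge10$ there is a language $L_m\subseteq\{0,1\}^m$ with $\rho_p(L_m)\le m^3$, all of whose grammars have at least $2^{m/9-2}/(m+1)^{2p}$ non-terminals.*

*Proof.* Call $X\subseteq\{1,\dots,m\}$ *balanced* if $m/3\le|X|\le2m/3$. Choose a random symmetric matrix $(a_{ij})$ over $\mathbb F$, and let $M_X$ be its block with rows in $X$ and columns outside $X$. For balanced $X$ this block has at least $2m^2/9$ independent entries. At most $2^{m^2/9}$ matrices of its shape have rank at most $m/9$, as one sees by factoring them. Since $2^m2^{-m^2/9}<1$, we can fix a matrix for which every balanced block has rank greater than $m/9$.

Let $L_m$ be the set of $w\in\{0,1\}^m$ with $\sum_{i<j}a_{ij}w_iw_j=1$. Some $a_{ij}$ with $i<j$ is 1, and every setting of the other $m-2$ bits extends to a member. So $|L_m|\ge2^{m-2}$.

For strings $u$ of a fixed length $i\le m$, the value $[u](c)$ is a polynomial of degree at most 2 in the bits of $u$, with coefficients depending on $c$. These rows span at most $1+i+\binom i2\le m^2$ dimensions. Summing over $i$ gives $\rho_p(L_m)\le m^3$.

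Now take any grammar for $L_m$. Every derivation has a balanced region, found by repeatedly descending to the larger child. For a non-terminal $A$ and a balanced region $X$, the strings having a derivation with $A$ at $X$ form a product $U\times U'\subseteq L_m$. Here $U$ is a set of assignments to $X$, and $U'$ is a set of assignments to its complement.

For $u,u'\in U$ and $v,v'\in U'$, adding the four values of the quadratic form gives $(u+u')^{\mathsf T}M_X(v+v')=0$. The dimensions of the affine hulls of $U$ and $U'$ therefore sum to at most $m-\operatorname{rank}M_X$, so $|U\times U'|\le2^{8m/9}$. Covering $L_m$ needs at least $2^{m/9-2}$ pairs $(A,X)$, and the bound follows. ∎

### 3.3 Operator Precedence Grammars

We enlarge the class by recording the neighbours of each letter; Luque and Infante-Lopez [15] use a similar change of alphabet. Let $e(w)$ be the string whose $i$th letter is $(w_{i-1},w_i,w_{i+1})$, where $w_0$ and $w_{|w|+1}$ are a new symbol $\#$.

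The *border* of a piece of $e(w)$ lists, for each component, its first and last original letters and its two outer neighbours. Whether a context completes the piece to a string in $e(\Sigma^+)$ depends only on the context and the border. For a fixed border, the row of the piece with respect to $e(L)$ is thus a fixed linear image of the row of the decoded piece. Consequently
$$\rho_p(e(L))\le(|\Sigma|+1)^{4p}\,\rho_p(L).\tag{1}$$

The left side can be finite when the right side is not. Consider context-free grammars in which every right-hand side contains a terminal and has no two adjacent non-terminals. Floyd [9] defines three relations on terminals:

- $a\doteq b$ if $ab$ or some $aBb$ occurs in a right-hand side;
- $a\lessdot b$ if some $aB$ occurs in a right-hand side and $B$ derives a sentential form whose first terminal is $b$;
- $a\gtrdot b$ if some $Bb$ occurs in a right-hand side and $B$ derives a sentential form whose last terminal is $a$.

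In an *operator precedence grammar*, at most one relation holds for each ordered pair. The next proof uses a form of the well-known local parsability of these grammars [4,9].

**Lemma 4.** *If $L$ has an unambiguous operator precedence grammar $G$, then $\rho_1(e(L))\le(|G|+1)(|\Sigma|+1)^4$.*

*Proof.* Put a root with children $\#S\#$ above each derivation tree, where $S$ is its initial symbol. This creates no conflict between the relations.

Consider leaves $a$ and $b$, in that order, separated either by nothing or by exactly the yield of an inner node $\nu$. The node $\nu$ lies under a single child of their lowest common ancestor, and non-terminal children are never adjacent. So at least one of the two leaves is a child of that ancestor. There are three cases.

1. Both are children. Then $a\doteq b$, and $\nu$, if present, is the child between them.
2. Only $a$ is a child. Then $b$ lies under the next child, so $a\lessdot b$. The children of the parent of $b$ begin with $\nu\,b$, or with $b$ if $\nu$ is absent. Indeed, $\nu$ and $b$ lie under adjacent children of their own lowest common ancestor. The first is a non-terminal, so the second is $b$ itself. The first has the same yield as $\nu$, so it is $\nu$.
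3. Only $b$ is a child. Then $a\gtrdot b$, and the mirror image of case 2 holds.

As the relations are disjoint, the letters $a$ and $b$ determine the case.

A *segment* is an initial sequence of the children of a node, other than the added root, that contains a terminal. It is *complete* if it contains all the children. Suppose that in one tree $u$ is the yield of a segment and has neighbours $a$ and $b$. We claim that wherever $aub$ occurs in the yield of a second tree, this $u$ is again the yield of a segment, which is complete if the first is.

We use induction on $|u|$. Write $u=u_0t_1u_1\cdots t_ku_k$, where the $t_i$ are the terminals of the segment and each $u_i$ is empty or the yield of a non-terminal child. By induction, each non-empty $u_i$ is the yield of an inner node in the second tree. The first tree shows that $a\lessdot t_1\doteq\cdots\doteq t_k$. By cases 1 and 2, $u_0t_1\cdots t_k$ is the yield of a segment in the second tree. If the first segment is complete, then $t_k\gtrdot b$, and case 3 finishes the argument. If it is incomplete and $u_k\ne\lambda$, then $t_k\doteq b$, and case 1 does so. Otherwise there is nothing left to show.

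In any one tree, different segments occupy different intervals, since each contains a terminal child of its own node. So for a context $c$ that supplies the neighbours $a$ and $b$, every tree for $c\odot u$ has exactly one segment on $u$. Counting the trees, and using unambiguity, gives
$$\mathrm{Mem}(c\odot u)=\sum_{\pi,j}\mathrm{out}_{\pi,j}(c)\,\mathrm{in}_{\pi,j}(u).$$
The sum is over productions $\pi$ and indices $j$ such that the first $j$ symbols on the right of $\pi$ include a terminal. The factor $\mathrm{in}_{\pi,j}(u)$ counts derivations of $u$ from these symbols, and $\mathrm{out}_{\pi,j}(c)$ counts the ways to complete the tree.

Reducing modulo 2, the encoded segment yields with a given border have rows in a space of dimension at most $|G|$. There are at most $(|\Sigma|+1)^4$ borders and $(|\Sigma|+1)^3$ encoded letters. Segment yields and letters together cover $e(L)$, by bracketing the children of each node from the left. ∎

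For instance, $S\to aS\mid aT$, $T\to aTb\mid ab$ is such a grammar. Its language $\{a^ib^j:i>j>0\}$ is not congruential [6].

## 4 Observation Table

The learner keeps a finite sample $S\subseteq L$ and a finite set of contexts $F$ containing $(\lambda,\lambda)$. Let $K$ consist of the letters of $\Sigma$ and all pieces $w[X]$ with $w\in S$. Let $R$ be the set of all splits of strings in $S$.

For any piece $u$, write $r(u)\in\mathbb F^F$ for the restriction of $[u]$ to $F$. It can be found with $|F|$ membership queries. The *table* is the matrix with rows $r(u)$ for $u\in K$.

Let $W_k$ be the span of the rows of the table of fan-out $k$. Choose pieces $E_k\subseteq K$ whose rows form a basis of $W_k$. For $\alpha\in W_k$, let $\bar\alpha$ be the unique formal sum of elements of $E_k$ whose rows add up to $\alpha$. The map $\alpha\mapsto\bar\alpha$ is linear, and
$$[\bar\alpha](c)=\alpha(c)\qquad\text{for }c\in F.\tag{2}$$
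For $t\in K$ we abbreviate $\overline{r(t)}$ to $\bar t$.

**Definition 2.** A context $c$ is *informative* if $[t](c)\ne[\bar t](c)$ for some $t\in K$.

Adding an informative context to $F$ increases the rank of the table, because the row of $t$ becomes independent of the chosen basis.

### 4.1 Construction of Grammar

For each pattern $g$, let
$$D_g=\operatorname{span}\{r(u)\otimes r(v):(g,u,v)\in R\}.$$
Choose splits $B_g\subseteq R$ with pattern $g$ whose tensors form a basis of $D_g$. Define a linear map $\mu_g$ on $D_g$ by
$$\mu_g(r(u)\otimes r(v))=r(g(u,v))\qquad\text{for }(g,u,v)\in B_g.$$
We do not require this equation to hold for the other splits.

The non-terminals of fan-out $k$ of the hypothesis $H(S,F)$ are the vectors of $W_k$, tagged with $k$. The initial ones are the $\alpha\in W_1$ with $\alpha(\lambda,\lambda)=1$. The productions are
$$r(a)\to a\quad(a\in\Sigma),\qquad\quad \mu_g(\beta\otimes\gamma)\to g(\beta,\gamma)\quad(\beta\otimes\gamma\in D_g).$$

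This grammar may be exponentially large. It is fully described by the vectors $r(a)$ and by the triples $(r(u),r(v),r(g(u,v)))$ for the splits in each $B_g$. The learner submits this description. Gaussian elimination computes it, tests membership in $D_g$, and evaluates $\mu_g$, all in polynomial time.

Call $\alpha$ a *label* of a region $X$ of $w$ if $\alpha$ derives $w[X]$. The label is *wrong* if $\alpha\ne r(w[X])$. We can compute labels in order of increasing region size, and this takes polynomial time as long as no region has received two.

There are accordingly two ways to read a hypothesis. The *full reading* is the language generated by the grammar. The *cautious reading* omits the strings in which some region has two labels, and membership in it is decidable in polynomial time. Our results hold whichever reading the teacher uses.

## 5 Adding Features

We now show that a wrong label always yields an informative context. The procedure walks down a derivation of a piece $x$ from a non-terminal $\alpha$. It maintains a context $c$, not necessarily in $F$, such that
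$$[x](c)\ne[\bar\alpha](c).\tag{3}$$

**Algorithm 1. FindContext**

*Data:* a derivation of $x$ from $\alpha$, and a context $c$ satisfying (3).
*Result:* an informative context.

1. If the derivation is a single production $\alpha\to a$, return $c$.
2. Let it begin with $\alpha\to g(\beta,\gamma)$, where $\beta$ derives $y$, $\gamma$ derives $z$, and $x=g(y,z)$. Put $\Phi(u,v)=\mathrm{Mem}(c\odot g(u,v))$, extended bilinearly to formal sums.
3. If $\Phi(y,z)\ne\Phi(\bar\beta,z)$, recurse on $y$ with context $c\circ g(\square,z)$.
4. If $\Phi(h,z)\ne\Phi(h,\bar\gamma)$ for a term $h$ of $\bar\beta$, recurse on $z$ with context $c\circ g(h,\square)$.
5. Write $\beta\otimes\gamma=\sum_i r(u_i)\otimes r(v_i)$ with $(g,u_i,v_i)\in B_g$.
6. If $\Phi(h,\bar v_i)\ne\Phi(h,v_i)$ for some $i$ and a term $h$ of $\bar u_i$, return $c\circ g(h,\square)$.
7. If $\Phi(\bar u_i,v_i)\ne\Phi(u_i,v_i)$ for some $i$, return $c\circ g(\square,v_i)$.
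8. Return $c$.

In steps 3 and 4, the result of the recursive call is returned at once.

**Lemma 5.** *Suppose that $x$ and all pieces in $K$ have length at most $\ell$. Then Algorithm 1 returns an informative context of length at most $|c|+\ell^2$, in time polynomial in $\ell$, $|c|$, $|K|$, $|R|$ and $|F|$.*

*Proof.* In step 1 we have $x=a\in K$ and $\bar\alpha=\bar a$, so $c$ is informative by (3). The tests in steps 3 and 4 are exactly condition (3) for the recursive calls. The context returned in step 6 separates $v_i$ from $\bar v_i$, and the one in step 7 separates $u_i$ from $\bar u_i$. Both are informative, since $u_i,v_i\in K$.

Suppose step 8 is reached, and put $t_i=g(u_i,v_i)\in K$. The map $(\xi,\eta)\mapsto\Phi(\bar\xi,\bar\eta)$ is bilinear, so it factors through the tensor product. Step 5 therefore gives $\Phi(\bar\beta,\bar\gamma)=\sum_i\Phi(\bar u_i,\bar v_i)$. As all four tests have failed,
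$$
\begin{aligned}
[x](c)&=\Phi(y,z)=\Phi(\bar\beta,z)=\Phi(\bar\beta,\bar\gamma)=\sum_i\Phi(\bar u_i,\bar v_i)\\
&=\sum_i\Phi(\bar u_i,v_i)=\sum_i\Phi(u_i,v_i)=\sum_i[t_i](c).
\end{aligned}
$$
On the other hand $\alpha=\mu_g(\beta\otimes\gamma)=\sum_i r(t_i)$, so $[\bar\alpha](c)=\sum_i[\bar t_i](c)$. By (3), some $i$ has $[t_i](c)\ne[\bar t_i](c)$, and $c$ is informative.

The recursion follows a single path, which has fewer than $\ell$ inner nodes. Each of them lengthens the context by at most one piece, of length at most $\ell$. Each needs polynomially many queries and at most one linear system. ∎

## 6 Algorithm

The learner parses each counterexample and checks the labels as it goes. A wrong label gives a new context. If there is none, the counterexample joins the sample.

**Algorithm 2. Learn**

*Result:* a description of a hypothesis for $L$.

1. Set $S=\emptyset$ and $F=\{(\lambda,\lambda)\}$.
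2. Fill in the table and submit $H(S,F)$. If it is correct, stop. Otherwise let $w$ be the counterexample.
3. Compute the labels of the regions $X$ of $w$ in order of increasing size, keeping a derivation for each. Compare every label with $r(w[X])$ as soon as it is produced.
4. At the first wrong label $\alpha$, stop parsing and choose $c\in F$ with $\alpha(c)\ne[w[X]](c)$. Call FindContext on this derivation and $c$, add the result to $F$, and go to step 2.
5. If no label is wrong, add $w$ to $S$ and go to step 2.

By (2), the call in step 4 satisfies (3). Until the first wrong label, each region has at most one label, so step 3 takes polynomial time. The algorithm needs no bound on the rank.

### 6.1 Convergence Proof

Most pieces in $K$ are not constituents, and the rank of the table may far exceed the constituent rank. We therefore measure progress in a space that the learner never computes.

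**Lemma 6.** *If all counterexamples so far have length at most $\ell$, then $|S|\le\kappa_p\,\rho_p(L,\ell)^2$.*

*Proof.* Let $T$ attain $\rho=\rho_p(L,\ell)$, and let $V$ be the span of its rows. For each pattern $g$ put
$$Q_g=\operatorname{span}\{[u]\otimes[v]:(g,u,v)\in R,\ u,v\in T\}\subseteq V\otimes V.$$
These spaces do not depend on $F$ and never shrink. Their dimensions sum to at most $\kappa_p\rho^2$. It suffices to show that each execution of step 5 enlarges one of them.

At step 5 no label is wrong, so the two readings agree on $w$. If the full region had a label, it would be $r(w)$, whose value at $(\lambda,\lambda)$ is $\mathrm{Mem}(w)$. The hypothesis would then be right about $w$. So the full region has no label, the hypothesis rejects $w$, and $w\in L$.

Take a bracketing of $w$ with all its pieces in $T$. Its leaves have labels and its root has none. Hence some unlabelled node has two labelled children. Let $(g,y,z)$ be the split at that node. The labels of the children are $r(y)$ and $r(z)$, so $r(y)\otimes r(z)\notin D_g$.

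Restricting both factors to $F$ maps $Q_g$ linearly into $D_g$. Therefore $[y]\otimes[z]\notin Q_g$. Once $w$ is added to $S$, the split $(g,y,z)$ is in $R$, and this tensor is in $Q_g$. ∎

**Theorem 1.** *Fix $p$, and let $L$ be any language. At any point in a run of Algorithm 2, let $\ell\ge1$ bound the lengths of the counterexamples received, and put $\rho=\rho_p(L,\ell)$.*

1. *The number of counterexamples is at most $|\Sigma|+\kappa_p\rho^2\bigl(1+(\ell+1)^{2p}\bigr)$. For $p=1$ it is at most $|\Sigma|+\rho^2\bigl(1+\ell(\ell+1)/2\bigr)$.*
2. *The total computation so far, including membership queries, is polynomial in $\rho$, $\ell$ and $|\Sigma|$.*

*If $\rho_p(L)$ is finite, the algorithm halts with a correct hypothesis, in time polynomial in $\rho_p(L)$, $\ell$ and $|\Sigma|$.*

*Proof.* By Lemma 6, step 5 is executed at most $\kappa_p\rho^2$ times. Each execution adds at most $(\ell+1)^{2p}$ pieces to $K$, or $\ell(\ell+1)/2$ when $p=1$. The rank of the table never decreases and is at most $|K|$. By Lemma 5 it increases at each execution of step 4. So there are at most $|S|+|K|$ counterexamples, which proves the first claim.

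We also have $|F|\le|K|+1$ and $|R|\le|S|(\ell+1)^{4p}$. Each new context is at most $\ell^2$ longer than one already in $F$, so every context in $F$ has length at most $|K|\ell^2$. Each round therefore takes polynomial time, which proves the second claim.

If $\rho_p(L)$ is finite, Lemma 6 bounds $|S|$ independently of $\ell$. So $K$ eventually stops changing. After that there are at most $|K|$ further counterexamples, however long they are. The algorithm thus halts, and it halts only on a correct hypothesis. ∎

The time bound holds at every point of the run, which is the stricter of the two efficiency conditions discussed in [6].

**Corollary 1.** *The languages with $\rho_p(e(L))$ finite are MAT learnable in time polynomial in $\rho_p(e(L))$, $\ell$ and $|\Sigma|$. Already for $p=1$ this class properly contains the congruential languages. One learner identifies the language of any congruential or unambiguous operator precedence grammar $G$ in time polynomial in $|G|$, $\ell$ and $|\Sigma|$.*

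*Proof.* Run Algorithm 2 on $e(L)$. Answer a membership query by decoding it, or by 0 if it is not in $e(\Sigma^+)$. Let a hypothesis stand for the set of $w$ such that it accepts $e(w)$. A counterexample $w$ then gives a counterexample $e(w)$ of the same length. Stop when the teacher accepts. The claims follow from Theorem 1, inequality (1), Lemmas 1 and 4, and the example after Lemma 4. ∎

For $p=2$ this class also contains the palindromes. Bracket from the outside inwards, adding letters alternately on the left and the right. A prefix and suffix $(x,x^R)$ form a palindrome around $z$ exactly when $z$ is one, and $(xa,x^R)$ do so exactly when $az$ is one. After encoding, the rows of these pieces depend only on their border and on which of the two forms they have.

**Corollary 2.** *A language with a congruential grammar in Chomsky normal form with $n$ non-terminals can be learned in polynomial time, using explicitly listed context-free grammars as hypotheses, from at most $|\Sigma|+n^2\bigl(1+\ell(\ell+1)/2\bigr)$ counterexamples.*

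*Proof.* Take $p=1$. Use the distinct rows of the table as non-terminals. Keep the lexical productions and the rule for initial symbols, and include $r(uv)\to r(u)\,r(v)$ for each split in $R$. Let $\bar\alpha$ be one chosen element of $K$ with row $\alpha$, so that (2) still holds.

In step 5 of Algorithm 1, use a single split that gives rise to the production. The proof of Lemma 5 then applies with one term in every sum. An informative context now increases the number of distinct rows, which is at most $|K|$.

In Lemma 6, let $T$ be the set of non-empty yields of the target's non-terminals. Replace $Q_g$ by the set of pairs $([u],[v])$ arising from splits in $R$ with $u,v\in T$. This set has at most $n^2$ elements. If it contained $([y],[z])$, the unlabelled node would have a label. So each addition to $S$ enlarges it, and we count as in Theorem 1. ∎

## 7 Sample Run

A small example shows how linear dependence is used. Let $p=1$ and $L=\{a^i:3\nmid i\}$.

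Initially $r(a)=(1)$, and the hypothesis generates only $a$. Suppose the teacher returns $aa$. No label is wrong, so $aa$ joins $S$. We obtain the production $(1)\to(1)(1)$, and the hypothesis generates $a^+$.

The teacher returns $aaa$, which receives the wrong label $(1)$, say from the split into $aa$ and $a$. Take $E_1=\{a\}$. FindContext finds $\Phi(aa,a)=0$ and $\Phi(a,a)=1$, so it descends to $aa$ with the context $(\lambda,a)$. All tests fail there, and this context is added to $F$.

The hypothesis now generates $\{a,aa\}$. The teacher returns $aaaa$, which joins $S$. The table becomes:

| | $(\lambda,\lambda)$ | $(\lambda,a)$ |
|---|---|---|
| $a$ | 1 | 1 |
| $aa$ | 1 | 0 |
| $aaa$ | 0 | 1 |
| $aaaa$ | 1 | 1 |

There are three distinct rows, but the rank is 2. The splits of $aaaa$ span all of $W_1\otimes W_1$. The resulting product is multiplication in the field of four elements, with $r(aaa)$ as the unit, and the hypothesis is correct. It contains the production $r(aaa)\to r(aaa)\,r(aaa)$, although the string $a^6$ was never queried.

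## 8 Discussion

Theorem 1 shows that congruential learning need only pay for linearly independent distributions. For $p=1$ and no recoding, Lemma 1 says that the languages of finite rank are exactly Clark's. There the gain is an exponential one in running time. Recoding and larger fan-out add further languages.

The theorem also applies when the rank is infinite. The algorithm need not halt, but if $\rho_p(L,\ell)$ grows polynomially, the cautious reading is an efficient predictor that makes polynomially many mistakes on strings of length at most $\ell$. Consider, over a fixed alphabet, a congruential language intersected with an $m$-state deterministic automaton and with an arbitrary condition on letter counts. The product argument of Lemma 2 gives $\rho_1(L,\ell)\le nm^2(\ell+1)^{|\Sigma|}$.

We have not shown that the rank is small for the context-deterministic grammars of [20] or the simple deterministic grammars of [11]. Our equivalence queries also remain extended ones. Kanazawa and Kappé [12] ask whether congruential languages can be learned using only congruential hypotheses, and we leave that question open. Lemma 3 shows that no learner which writes out its grammars in full can be polynomial in the rank.
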